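# Limits of inference in directed network formation models when the special regressor is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Special regressor methods estimate the homophily and degree parameters of a directed network without specifying the noise distribution. Under heteroskedasticity, the analyst must name a covariate that is conditionally independent of the noise. We determine how far this requirement can be relaxed. We consider $n$ nodes and $d\ge2$ continuous covariates. The covariates and noises are independent and identically distributed across dyads, and one covariate of unknown identity is special. If the covariates have full support, any degree heterogeneity identifies all parameters, while identification can fail without it.

Suppose that the degree effects are bounded and the special coefficient is bounded away from zero. Suppose also that, on a large box, the noise is bounded and the covariate density is smooth and positive. Under moment conditions on the covariates, the minimax rate for the homophily parameter is
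$$\min\{1,\ (n\tau)^{-1}+n^{-3/2}\tau^{-2}\},$$
where $\tau$ is a lower bound on the standard deviation of the degree effects. An explicit estimator attains it. Near a homoskedastic model in which all covariates matter, asymptotic unbiasedness at rate $1/n$ with finite variance requires the limiting distribution of the degree effects to have at least $d$ support points. We find the corresponding local variance bound up to constants.

## 1 Introduction

Models of link formation usually separate two reasons for an edge to appear. The first is homophily, the effect of observed similarity between two nodes. The second is degree heterogeneity, the tendency of some nodes to send or receive many edges. Graham (2017), Dzemski (2019) and Yan et al. (2019) combine the two under logistic or normal noise.

Qu, Chen, Yan and Chen (2024) remove the distributional assumption for directed networks by using a special regressor (Lewbel, 1998, 2000). Their homophily estimator has rate $1/n$ and a centered normal limit, and they also estimate the degree parameters. Their Section A.1 and Theorem 6 allow the noise to depend on every covariate except the special one.

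In that setting the choice of special regressor matters. Their Remark 3 makes the choice by looking for a monotone pattern in edge counts. For paired comparisons, Song et al. (2026) suggest the candidate with the widest observed support. Neither device checks conditional independence. This leads to the following question. *Do consistency, the rate $1/n$ and asymptotic unbiasedness survive if we know only that some covariate is special?*

In this study, we show that each property needs its own amount of degree heterogeneity. The degree parameters shift the link probability along the axis of the special regressor, and this shift distinguishes the candidates.

Our lower bounds start from a random coefficient model in which two covariates are both special but imply different homophily parameters. The matching estimator has three steps. We first discard covariates with little effect. For each remaining pair, we then build a statistic that is valid if either member is special, using node degrees as instruments. Finally, we combine the pairs by a min–max rule.

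The closest works are Qu et al. (2024) and Candelaria (2020), whose theory takes the special regressor as given. Ji et al. (2026) test tail conditions for a given covariate. Magnac and Maurin (2007) show how little the special regressor model restricts cross-sectional data, and the negative half of our Theorem 1 is in that spirit. Gao (2020) uses variation in fixed effects for identification when the noise is independent of the covariates.

Estimation under a union of candidate models is studied by Lewbel et al. (2023) for two over-identified models, and by Sun et al. (2023) for instruments of unknown validity. The form of our rate is familiar from many weak instruments (Chao and Swanson, 2005), and we split the sample as in Angrist and Krueger (1995). We know of no earlier identification or minimax theory for a special regressor of unknown identity.

Our contributions are the following. All concern continuous covariates, with covariates and noises i.i.d. across dyads. Items (2)–(4) use the boundedness and smoothness Conditions (C3)–(C4), and the lower bounds also use covariate moments.

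1. With full support, two distinct degree effects suffice for identification. With only one, identification can fail.
2. We find the minimax rate for the homophily parameter. Uniform consistency is possible exactly when the spread of the degree effects is of larger order than $n^{-3/4}$. The rate $1/n$ is possible exactly when the spread stays bounded away from zero.
3. Near a homoskedastic model with $d$ relevant covariates, we find the variance bound for asymptotically unbiased estimation up to constants. It is finite exactly when the limiting law of the degree effects has at least $d$ support points.
4. Differences of degree parameters can be estimated uniformly at rate $\sqrt{\log n/n}$, whatever the spread.

Section 2 gives the model, and Section 3 treats identification and estimation. Section 4 states the bounds, Section 5 gives two applications, and Section 6 concludes. All proofs are in the Supplementary Material.

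We use the following notation. Let $[n]=\{1,\dots,n\}$, let $\|\cdot\|$ be the Euclidean norm, and let $e_k$ be the $k$th basis vector of $\mathbb R^d$. The vector $x_{-k}$ is $x$ without its $k$th entry. For sequences indexed by nodes, put
$$\operatorname{cov}_n(a,a')=\frac1{2n^2}\sum_{i,j}(a_i-a_j)(a'_i-a'_j),\qquad \operatorname{var}_n(a)=\operatorname{cov}_n(a,a).$$
Positive constants $c$ and $C$ may change between lines.

## 2 Network formation with an unknown special regressor

For $i\ne j\in[n]$, with $n\ge4$, we observe $X_{ij}\in\mathbb R^d$ and
$$A_{ij}=\mathbb I(\alpha_i+\beta_j+X_{ij}^\top\gamma>\varepsilon_{ij}).\tag{2.1}$$
The dimension $d\ge2$ is fixed. We normalize by $\|\gamma\|=1$ and $\beta_n=0$. We call $s_{ij}=\alpha_i+\beta_j$ the degree effects, and define their *spread* $\tau$ by
$$\tau^2=\operatorname{var}_n(\alpha)+\operatorname{var}_n(\beta).$$

**Condition (C1).** The pairs $(X_{ij},\varepsilon_{ij})$ are independent copies of $(X,\varepsilon)$, and $X$ has a density $f$.

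**Condition (C2).** For some unknown $k\in[d]$, we have $\gamma_k\ne0$, and $\varepsilon$ is independent of $X_k$ given $X_{-k}$. Moreover, $\mathbb E(\varepsilon\mid X_{-k})=0$, and $\mathbb E(|\varepsilon|\mid X_{-k}=z)$ is locally bounded in $z$.

If the noise is independent of all covariates, then every covariate with a nonzero coefficient is special. Our question therefore concerns the heteroskedastic model.

Write $F(u\mid z)=\mathbb P(\varepsilon<u\mid X_{-k}=z)$. A dyad with degree effect $s$ has link probability $g_s(x)=F(s+x^\top\gamma\mid x_{-k})$. It satisfies
$$g_s(x+te_k)=g_{s+\gamma_kt}(x),\tag{2.2}$$
$$\int\{g_s(x)-\mathbb I(s+x^\top\gamma>0)\}\,dx_k=0.\tag{2.3}$$
Equation (2.3) is Lewbel's identity. The absolute value of its integrand integrates to $\mathbb E(|\varepsilon|\mid X_{-k}=x_{-k})/|\gamma_k|$.

## 3 Identification and estimation

### 3.1 Identification of parameters

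We begin with an example. Let $(B_0,B)\in\mathbb R\times\mathbb R^d$ be bounded and independent of $X$, with $B_1$ and $B_2$ bounded below by a positive constant. Put $A=\mathbb I(B_0+X^\top B>0)$. For either $k=1$ or $k=2$, division by $B_k$ gives
$$A=\mathbb I\{\mathbb E(B_0/B_k)+X^\top\mathbb E(B/B_k)>\varepsilon^{(k)}\},\tag{3.1}$$
where
$$\varepsilon^{(k)}=\mathbb E(B_0/B_k)-B_0/B_k+X^\top\{\mathbb E(B/B_k)-B/B_k\}.$$
This noise has conditional mean zero and does not involve $X_k$. Thus both covariates are special, although $\mathbb E(B/B_1)$ and $\mathbb E(B/B_2)$ need not be proportional.

Degree heterogeneity removes this ambiguity.

**Theorem 1.** *Consider models satisfying (C1)–(C2) with $f>0$ on $\mathbb R^d$.*

*(i) If the $s_{ij}$, $i\neq j$, are not all equal, then the law of the data determines $\alpha$, $\beta$ and $\gamma$.*

*(ii) Let $s,s'\in\mathbb R$. Let $\gamma,\gamma'$ be unit vectors whose first two entries are positive and satisfy $\gamma_2/\gamma_1>\gamma_2'/\gamma_1'$. There are noise laws for which the models $(s_{ij}\equiv s,\ \gamma,\ k=1)$ and $(s_{ij}\equiv s',\ \gamma',\ k=2)$ generate the same law.*

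Part (ii) leaves the other entries of $\gamma$ and $\gamma'$ unrestricted, so their signs may disagree. No selection rule can separate these two models. Part (i) holds even when $k$ itself is not identified.

### 3.2 Estimation methods

Fix $b>0$, $m>0$ and $0<c_0<d^{-1/2}$. Put
$$W=32(d+1)b/c_0,\qquad L=10dW/c_0,\qquad R=L+2W,\qquad \mathcal B=[-R,R]^d.$$

**Condition (C3).** We have $|\gamma_k|\ge c_0$ and $|\alpha_i+\beta_j|\le b$ for all $i,j\in[n]$. The law $F(\cdot\mid z)$ is supported in $[-b,b]$ for $z\in[-R,R]^{d-1}$.

**Condition (C4).** On $[-R-1,R+1]^d$, we have $f\ge m$, and $f$ and its partial derivatives up to order $d$ are continuous and bounded by $1/m$.

These are local versions of the support and smoothness conditions of Qu et al. (2024). They admit Gaussian designs like those in their simulations, where all covariates have the same support.

Let $K$ be an even $C^\infty$ probability density supported in $[-W,W]$ with $\int|K'|\le2/W$. Define
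$$P(x)=\int_0^LK(x-y)\,dy,\qquad Q(x)=P(x)+P(-x),\qquad \psi_l(x)=Q(x_l)\prod_{r\ne l}K(x_r).$$
For any two indices $k\ne l$, let $\bar K=\prod_{r\ne k,l}K(x_r)$. Define $\Psi^{kl}:\mathbb R^d\to\mathbb R^d$ by
$$\Psi^{kl}_k=-\psi_l,\qquad \Psi^{kl}_l=-\psi_k,$$
$$\Psi^{kl}_r=-\{P(x_k)P(x_l)-P(-x_k)P(-x_l)\}\,\partial_r\bar K\quad(r\ne k,l).$$
The expression in braces is a smoothed contrast between two opposite quadrants. Note that $\Psi^{kl}=\Psi^{lk}$.

*Step 1: weighting and screening.* Divide $[n]$ into fixed sets $J_0,J_1,J_2,J_3$ whose sizes differ by at most one. Let $\tilde f$ be the kernel density estimator based on the dyads with $j\in J_0$. Use bandwidth $n^{-1/d}$ and a bounded kernel supported in $[-1,1]^d$ whose moments of orders $1,\dots,d-1$ vanish. Set
$$\hat f=\max(\tilde f,m/2),\qquad Y_{ij}=(A_{ij}-1/2)\,\mathbb I(X_{ij}\in\mathcal B)/\hat f(X_{ij}).$$
Let "ave" denote the average over dyads with $j\notin J_0$, and put
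$$\tilde\gamma=\frac{\operatorname{ave}\{Y_{ij}X_{ij}\mathbb I(\|X_{ij}\|\le W)\}}{\int_{\|x\|\le W}\max(x_1,0)\,dx},\qquad \mathcal K=\{l:|\tilde\gamma_l|\ge3c_0/4\}.$$
Reverse the sign of each covariate $l\in\mathcal K$ with $\tilde\gamma_l<0$, and undo this change in the final estimate.

*Step 2: pairwise statistics.* For distinct $k,l\in\mathcal K$, compute
$$D_i=\frac1{|J_1|}\sum_{j\in J_1}A_{ij}\mathbb I(X_{ij}\in\mathcal B),\qquad T_{il}=\frac1{|J_2|}\sum_{j\in J_2}Y_{ij}\psi_l(X_{ij}),$$
$$V_i^{kl}=\frac1{|J_3|}\sum_{j\in J_3}Y_{ij}\Psi^{kl}(X_{ij}+T_{ik}e_k+T_{il}e_l).$$
Terms with $j=i$ are zero. Let $M^{kl}$ be the sum of $\operatorname{cov}_n(D,V^{kl})$ and its counterpart for the transposed network, computed with its own $\hat f$. On the diagonal, use the ordinary special regressor statistic
$$M^{kk}=-\operatorname{ave}\{Y_{ij}\nabla\psi_k(X_{ij})\}.$$

*Step 3: aggregation.* Put $\hat\gamma^{kl}=M^{kl}/\|M^{kl}\|$ and
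$$\hat\gamma_r=\min_{k\in\mathcal K}\max_{l\in\mathcal K}\hat\gamma_r^{kl},\qquad r\in[d].\tag{3.2}$$
Undefined quantities are set to zero.

The idea is as follows. If either $k$ or $l$ is special, the population version of $V_i^{kl}$ moves along a line with direction $\gamma$ as $\alpha_i$ varies. Its covariance with the degree $D_i$ recovers that direction.

## 4 Theoretical results

Fix a density $f$ satisfying (C4). Let $\mathcal P_n(\tau_0)$ be the class of models satisfying (C1)–(C3) with this density and with $\tau\ge\tau_0$. Define
$$\delta_n(\tau)=\min\Big\{1,\ \frac1{n\tau}+\frac1{n^{3/2}\tau^2}\Big\},\qquad\delta_n(0)=1.$$
We first give the lower bound. It applies even to estimators that know $f$.

**Theorem 2.** *Suppose that $\mathbb E\|X\|^2<\infty$. There is $c>0$ such that, for all large $n$ and all $0\le\tau_0\le b/4$,*
$$\inf_{\check\gamma}\sup_{\mathcal P_n(\tau_0)}\mathbb P\{\|\check\gamma-\gamma\|\ge c\,\delta_n(\tau_0)\}\ge1/3,$$
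*where the infimum is over all estimators.*

The estimator (3.2) attains this bound without knowing $k$, $\tau$ or $f$.

**Theorem 3.** *Under (C1)–(C4),*
$$\mathbb E\|\hat\gamma-\gamma\|\le C\delta_n(\tau),$$
*where $C$ depends only on $d,b,c_0,m$ and the kernels. If the special index $k$ is known, then $\mathbb E\|\hat\gamma^{kk}-\gamma\|\le C/n$ for every $\tau\geq0$.*

Together, the two theorems give the following.

**Corollary 1.** *Under the conditions of Theorem 2, the minimax risk over $\mathcal P_n(\tau_0)$ has order $\delta_n(\tau_0)$. It tends to zero if and only if $n^{3/4}\tau_0\to\infty$. It is $O(1/n)$ if and only if $\liminf\tau_0>0$.*

**Remark 1.** The threshold $n^{-3/4}$ is the usual detection boundary for the root mean square of $n$ means observed with noise $n^{-1/2}$ (Ingster and Suslina, 2003). Thus heterogeneity that is too small to be seen at any single node can still resolve the choice of special regressor.

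We next consider asymptotic unbiasedness. Fix a *reference sequence* of models with the following properties.

- The coefficient vector $\gamma^0$ is fixed, and all its entries exceed $c_0$.
- The noise is independent of $X$. Its distribution function $F_0$ has mean zero and a density that is continuous and positive on $(-b/2,b/2)$ and zero elsewhere.
- The degree effects satisfy $|s_{ij}^0|\le b/2$ for all $i,j$. Their empirical law $\nu_n$ over dyads converges weakly to $\nu$.

A *local alternative* is a sequence in $\mathcal P_n(0)$, with a fixed special index, such that
$$\|\gamma_n-\gamma^0\|+\max_{i,j}|s_{ij}-s_{ij}^0|=O(1/n),\qquad F_n(u\mid z)\to F_0(u)\ \text{ for all }u,z.$$
We call $\check\gamma$ *asymptotically unbiased* if, under each local alternative, $n(\check\gamma-\gamma_n)$ converges in law to a limit with mean zero. Let $v(\check\gamma)$ be the expected squared norm of the limit under the reference sequence. Define
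$$\kappa(\nu)=\min\Big\{\int\Pi^2\,d\nu:\ \Pi\text{ is a monic polynomial of degree }d-1\Big\}.$$
This number is positive exactly when $\nu$ has at least $d$ support points.

**Theorem 4.** *Suppose that $X$ has finite moments of all orders. There are constants $c,C>0$, not depending on $\nu$, with the following properties.*

*(i) Every asymptotically unbiased estimator satisfies $v(\check\gamma)\ge c/\kappa(\nu)$. In particular, $v(\check\gamma)=\infty$ if $\nu$ has fewer than $d$ support points.*

*(ii) If $\kappa(\nu)>0$, there is an asymptotically unbiased statistic with $v(\check\gamma)\le C/\kappa(\nu)$. It has the same normal limit under all local alternatives. Its construction uses $f$ and the reference sequence.*

Part (ii) shows that the local bound is sharp. It does not provide a feasible inference procedure.

**Remark 2.** Let $d=3$ and $\beta=0$, and let the senders form two equal groups with different fixed values of $\alpha_i$. Theorem 3 gives the rate $1/n$. Yet no estimator has a centered normal limit at that rate under all local alternatives.

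**Remark 3.** Let $\nu$ be the law of $\tau\xi$, where $\xi$ is a fixed bounded variable with unit variance and at least $d$ support points. Then $\kappa(\nu)$ is proportional to $\tau^{2(d-1)}$. Asymptotic unbiasedness forces a standard deviation of order at least $1/(n\tau^{d-1})$, whereas (3.2) has error of order at most $1/(n\tau)$ for large $n$.

## 5 Applications

### 5.1 Determining the sign of a homophily effect

The sign of a coefficient separates homophily from heterophily. The rate $\delta_n$ also governs this decision.

**Proposition 1.** *Let $d\ge3$ and assume the conditions of Theorem 2. Every rule for the sign of $\gamma_3$ errs with probability at least $1/3$ at some model in $\mathcal P_n(\tau_0)$ with $|\gamma_3|\ge c\,\delta_n(\tau_0)$. The sign of $\hat\gamma_3$ errs with probability at most $C\delta_n(\tau_0)/|\gamma_3|$ throughout $\mathcal P_n(\tau_0)$.*

### 5.2 Comparing degree parameters

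Comparisons between nodes need no lower bound on $\tau$. Put
$$\Gamma(x,y,z)=\frac{\operatorname{sign}(x+y)\,|xy|}{\max\{z,\min(|x|,|y|)\}}.$$
For $k\ne l$, let
$$\hat\alpha_{ii'}^{kl}=\Gamma\big(T_{ik}-T_{i'k},\ T_{il}-T_{i'l},\ \|V_i^{kl}-V_{i'}^{kl}\|\big).$$
Let $\hat\alpha_{ii'}^{kk}=\hat\gamma_k^{kk}(T_{ik}-T_{i'k})$, and set $\hat\alpha_{ii'}=\min_{k\in\mathcal K}\max_{l\in\mathcal K}\hat\alpha_{ii'}^{kl}$.

**Proposition 2.** *Uniformly over models satisfying (C1)–(C4),*
$$\max_{i,i'}|\hat\alpha_{ii'}-(\alpha_i-\alpha_{i'})|=O_p\big(\sqrt{\log n/n}\big).$$
*Transposing the network gives the same result for $\beta$.*

## 6 Conclusions

When the special regressor is unknown, the degree parameters supply the missing information about homophily. Under our conditions, consistency needs a spread of larger order than $n^{-3/4}$, and the rate $1/n$ needs a spread of constant order. Local asymptotic unbiasedness with finite variance needs as many limiting degree levels as there are covariates.

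Several problems remain. Our results do not cover sparse networks, discrete covariates, or covariates built from node attributes. The lower bounds do not cover bounded designs in which the large support condition is imposed at every value of the other covariates. The constants in Section 3.2 were chosen to simplify the proofs, and we have not studied finite sample performance. Feasible confidence sets, and rates for the common level of the degree effects, are also left open.

---

# Supplementary Material

## A Proof of Theorem 1

*Part (i).* Suppose that two models, with parameters $(k,s_{ij},\gamma)$ and $(l,s'_{ij},\gamma')$, generate the same law. Since $f>0$, their link probabilities agree almost everywhere. Fix a dyad with link probability $g$ and degree effects $s$ and $s'$. Put
$$\mathcal H=\{x:s+x^\top\gamma>0\},\qquad \mathcal H'=\{x:s'+x^\top\gamma'>0\}.$$
By (2.3), $\mathcal H$ is the unique open half-space for which $g-\mathbb I_{\mathcal H}$ is integrable, with integral zero, on almost every line parallel to $e_k$. The same holds for $\mathcal H'$ and $e_l$. If $k=l$, it follows that $\mathcal H=\mathcal H'$.

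Otherwise, relabel so that $k=1$ and $l=2$. Choose a second dyad whose degree effect in the first model differs from $s$. By (2.2), its link probability equals $g(\cdot+te_1)$ for some $t\ne0$, and also $g(\cdot+ue_2)$ for some $u$. Hence $g$ is invariant under translation by $w=te_1-ue_2$.

By uniqueness, $\mathcal H$ and $\mathcal H'$ are invariant too. Therefore
$$\gamma_1t=\gamma_2u,\qquad\gamma_1't=\gamma_2'u.$$
In particular $u\ne0$, and the sections of $\mathcal H$ and $\mathcal H'$ at fixed $(x_3,\dots,x_d)$ have parallel boundaries.

In such a section, the strips $\mathbb R\times[0,|u|)$ and $[0,|t|)\times\mathbb R$ are both fundamental domains for translation by $w$. For almost every section, (2.3) and (C2) show that $g-\mathbb I_{\mathcal H}$ is integrable with integral zero on the first strip. The same holds for $g-\mathbb I_{\mathcal H'}$ on the second strip, and hence on the first by periodicity.

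Thus $\mathbb I_{\mathcal H}-\mathbb I_{\mathcal H'}$ is integrable with integral zero on the first strip. Two half-planes with parallel boundaries and this property coincide. So $\mathcal H=\mathcal H'$ again.

The normalization now gives $(s,\gamma)=(s',\gamma')$. The dyad was arbitrary, and the $s_{ij}$ together with $\beta_n=0$ determine $\alpha$ and $\beta$.

*Part (ii).* Write $\gamma_0=s$ and $\gamma_0'=s'$. Choose $\rho\in(0,1)$ with $(1-\rho^2)\gamma_2/\gamma_1=\gamma_2'/\gamma_1'$. In (3.1), let $(B_0,B)$ take two equally likely values, with $B_1=1$ and $B_2=(1\pm\rho)\gamma_2/\gamma_1$. Then $\mathbb EB_2=\gamma_2/\gamma_1$ and $\mathbb E(1/B_2)=\gamma_1'/\gamma_2'$.

For $r\in\{0,3,\dots,d\}$, choose the two values of $B_r$ to solve
$$\mathbb EB_r=\gamma_r/\gamma_1,\qquad\mathbb E(B_r/B_2)=\gamma_r'/\gamma_2'.$$
This linear system is nonsingular because $B_2$ takes two different values. After rescaling, the two representations (3.1) are the required models. ∎

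## B Proof of Theorem 2

Let $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. We use three standard facts: $d_H^2(p,q)\le\int(p-q)^2/(p+q)$, total variation is at most $d_H$, and $d_H^2$ is subadditive over products (Tsybakov, 2009, Chapter 2).

Let $F_*$ have density proportional to $(b^2/4-u^2)_+^5$. Its behavior at the endpoints gives
$$F_*'\le C\min(F_*,1-F_*)^{5/6},\qquad|F_*''|\le C\min(F_*,1-F_*)^{1/2}.\tag{B.1}$$
Let $B^\pm=(1\pm\rho,1\mp\rho,\pm\rho,0,\dots,0)^\top$, with the third entry omitted if $d=2$. For $k=1,2$ and $|a|\le b$, put
$$G(x)=\tfrac12F_*(x^\top B^+)+\tfrac12F_*(x^\top B^-),\qquad g_a^k(x)=G(x+ae_k).$$
This is (3.1) with $B$ uniform on $\{B^+,B^-\}$ and $B_0=aB_k-\xi$, where $\xi\sim F_*$ is independent of $B$. The noise does not depend on $a$. The coefficient vectors before normalization are
$$\eta^1=\frac{(1-\rho^2,\ 1+\rho^2,\ -\rho^2,0,\dots)^\top}{1-\rho^2},\qquad \eta^2=\frac{(1+\rho^2,\ 1-\rho^2,\ \rho^2,0,\dots)^\top}{1-\rho^2}.$$
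They have the same norm $\ell$. Set $\gamma^k=\eta^k/\ell$, $\beta=0$ and $\alpha_i=a_i/\ell$, so that row $i$ has link probability $g^k_{a_i}$.

For $\rho$ below a small constant, we have $1\le\ell\le2$ and $\gamma_k^k\ge c_0$. On $\mathcal B$, the absolute value of the noise is at most $b/\{2(1-\rho)\}+C\rho R\le b$. Thus (C1)–(C3) hold, and
$$\|\gamma^1-\gamma^2\|\ge\rho^2.\tag{B.2}$$

We need one lemma.

**Lemma 1.** *For $|a|\le b$,*
$$|g_a^1-g_a^2|\le C\rho^2|a|(1+\|x\|)\min(g_a^1+g_a^2,\ 2-g_a^1-g_a^2)^{1/2}.$$

*Proof.* Put $v=x_1+x_2+a$ and $w=x_1-x_2+x_3$, with $x_3=0$ if $d=2$. Let
$$N(z)=\{F_*(v+z)+F_*(v-z)\}/2.$$
Then $g_a^1=N\{\rho(w+a)\}$ and $g_a^2=N\{\rho(w-a)\}$. Let $z_*=\rho(|w|+|a|)$. Since $N$ is even, $N(z_*)$ is one of these two probabilities. For $|z|\le z_*$, (B.1) gives
$$|N'(z)|\le z_*\sup_{|y|\le z_*}|F_*''(v+y)|\le Cz_*\min\{F_*(v+z_*),\,1-F_*(v-z_*)\}^{1/2}.$$
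The last minimum is at most $2\min\{N(z_*),1-N(z_*)\}$. The two arguments of $N$ differ by $2\rho|a|$, so the mean value theorem gives the claim. ∎

*Proof of Theorem 2.* We compare the hypotheses $k=1$ and $k=2$ in two ranges of $\tau_0$.

*Case 1: $\tau_0\ge n^{-1/2}/8$.* Take $a_i=4\tau_0(-1)^i$. Both models belong to $\mathcal P_n(\tau_0)$. By Lemma 1, their squared Hellinger distance is at most $Cn^2\tau_0^2\rho^4$. Choose $\rho^2=c/(n\tau_0)$ with $c$ small. Then the total variation distance is at most $1/4$, and $\rho^2$ has order $\delta_n(\tau_0)$.

*Case 2: $n^{-3/4}\le\tau_0<n^{-1/2}/8$.* Put $a=n^{-1/2}$ and $\pi=32n\tau_0^2\le1/2$. Independently for each $i$, let $a_i=a$ with probability $\pi$ and $a_i=0$ otherwise. Since $n\pi\ge32\sqrt n$, Chebyshev's inequality shows that
$$\operatorname{var}_n(\alpha)\ge\pi a^2/16\ge\tau_0^2$$
with probability $1-o(1)$, uniformly in $\tau_0$.

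By (B.1), the functions $G^{1/6}$ and $(1-G)^{1/6}$ are Lipschitz. Let $E=\{\min(G,1-G)\ge a^6\}$. Outside $E$, we have $|g_a^k-G|\le Cn^{-3}$. Replacing $g_a^k$ by $G$ there changes the law of the network by $O(1/n)$ in total variation. On $E$,
$$g_a^k\le CG,\qquad1-g_a^k\le C(1-G),\qquad|g_a^k-G|\le Ca\min(G,1-G)^{5/6}.$$

Let $p_0$ be the law of one dyad with link probability $G$. Write the modified dyad laws as $p_0(1+z_k)$. The last display and Lemma 1 give, in $L^2(p_0)$,
$$\|z_k\|^2\le C/n,\qquad\|z_1-z_2\|^2\le C\rho^4/n.$$
Each $z_k$ has mean zero. Orthogonality and telescoping therefore give
$$\begin{aligned}
\big\|(1+z_1)^{\otimes(n-1)}-(1+z_2)^{\otimes(n-1)}\big\|^2
&=\sum_{r\ge1}\binom{n-1}r\|z_1^{\otimes r}-z_2^{\otimes r}\|^2\\
&\le\sum_{r\ge1}\frac{n^r}{r!}\,r^2(C/n)^{r-1}\|z_1-z_2\|^2\le C'\rho^4.
\end{aligned}$$

Under either hypothesis the rows are independent. Each has density $1-\pi+\pi(1+z_k)^{\otimes(n-1)}\ge1/2$ with respect to $p_0^{\otimes(n-1)}$. The squared Hellinger distance between the two modified network laws is thus at most
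$$Cn\pi^2\rho^4\le C'n^3\tau_0^4\rho^4.$$
Choose $\rho^2=c/(n^{3/2}\tau_0^2)$ with $c$ small. For large $n$, the original mixtures are within total variation $1/4$. Again $\rho^2$ has order $\delta_n(\tau_0)$.

In both cases, every test between the hypotheses has average error at least $3/8$. The priors give probability $1-o(1)$ to $\mathcal P_n(\tau_0)$, so the error is at least $1/3$ at some model in this class. Apply this to the test that selects the $\gamma^k$ nearer to $\check\gamma$, and use (B.2).

Finally, if $\tau_0<n^{-3/4}$, use $\mathcal P_n(n^{-3/4})\subset\mathcal P_n(\tau_0)$. ∎

## C Proofs of Theorem 3 and Propositions 1–2

In this section $k$ is the true special index, and signs are chosen so that $\gamma_k\ge c_0$. The letter $l$ denotes any other index with $\gamma_l\ge c_0/2$. Put
$$\Lambda_s(\psi)=\int\{g_s(x)-1/2\}\psi(x)\,dx,\qquad h_r(s)=\Lambda_s(\psi_r).$$

### C.1 Proof of Theorem 3

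We first establish three lemmas.

**Lemma 2.** *Let $|s|\le W$.*

*(a) We have $h_k(s)=s/\gamma_k$ and $\Lambda_s(-\nabla\psi_k)=\gamma/\gamma_k$.*

*(b) We have $|h_l(s)|\le2(|s|+b)/c_0$ and $1/2\le h_l'(s)\le3/c_0$.*

*(c) If $|s-\gamma_kt|\le W$ and $|u|\le W$, then*
$$\Lambda_s\{\Psi^{kl}(\cdot+te_k+ue_l)\}=\Lambda_{s-\gamma_kt}(\Psi^{kl})+u\gamma/\gamma_k.$$

*Proof.* The choice of $L$ gives $(c_0/2)(L-2W)\ge4dW>W+2\sqrt d\,W+b$. On $\mathcal B$, Condition (C3) gives
$$\mathbb I(s+x^\top\gamma>b)\le g_s(x)\le\mathbb I(s+x^\top\gamma>-b).\tag{C.1}$$
We record a consequence.

(∗) If $x\in\mathcal B$, all products $\gamma_rx_r$ are at least $-W$, and one is at least $4dW$, then $g_s(x)=1$ and $g_s(-x)=0$.

The function $Q$ is even and equals one on $[-L+W,L-W]$. Hence $\int\{\mathbb I(x>y)-1/2\}Q(x)\,dx=-y$ for $|y|\le L-W$. Averaging over the noise gives
$$\int(g_s-1/2)Q(x_k)\,dx_k=\Big(s+\sum_{r\ne k}\gamma_rx_r\Big)\Big/\gamma_k\quad\text{if }\max_{r\ne k}|x_r|\le2W.\tag{C.2}$$
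By (C.1), the same formula holds with $l$ in place of $k$, up to an error of at most $b/\gamma_l$.

For (a), use (C.2) together with $\int xK=\int K'=0$ and $-\int xK'=1$. This proves everything except the $k$th entry of the gradient formula. That entry equals one by (∗) and the identity $-Q'(x)=K(x-L)-K(x+L)$.

For (b), the first bound follows from the version of (C.2) for $l$. By (2.2), $h_l'(s)=\Lambda_s(-\partial_k\psi_l)/\gamma_k$. Therefore
$$|h_l'(s)-1/\gamma_l|\le\frac{2b}{W\gamma_k\gamma_l}\le\frac1{2\gamma_l}.$$

For (c), equation (2.2) reduces the claim to $t=0$. It remains to show that
$$\Lambda_s\{(\partial_l\Psi^{kl})(\cdot+ue_l)\}=\gamma/\gamma_k\qquad(|s|,|u|\le W).$$
The $l$th entry of $\partial_l\Psi^{kl}$ is $-Q(x_k)K'(x_l)\bar K$, which gives $\gamma_l/\gamma_k$ by (C.2). The $k$th entry is $K(x_k)\{K(x_l-L)-K(x_l+L)\}\bar K$, which gives one by (∗).

Since $P'(x)=K(x)-K(x-L)$, any other entry $r$ equals
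$$-\{Q(x_k)K(x_l)-P(x_k)K(x_l-L)-P(-x_k)K(x_l+L)\}\,\partial_r\bar K.$$
Its first term gives $\gamma_r/\gamma_k$ by (C.2). By (∗), $g_s$ is constant on the shifted support of each remaining term. Those terms contribute zero because $\int\partial_r\bar K\,dx_r=0$. ∎

**Lemma 3.** *For each nonrandom $\varphi$ with $|\varphi|\le1$,*
$$\mathbb E\Big\{\int_{\mathcal B}\varphi\,(f/\hat f-1)\Big\}^2\le C/n^2.$$
*Also, $\mathbb E\int_{\mathcal B}|f/\hat f-1|\le C/\sqrt n$.*

*Proof.* On $\mathcal B$, the bias of $\tilde f$ is $O(1/n)$. The estimator averages order $n^2$ independent terms whose size and variance are $O(n)$. Hence $\mathbb E(\tilde f-f)^4\le C/n^2$. Considering separately $\tilde f\ge m/2$ and $\tilde f<m/2$, we find
$$|f/\hat f-1+(\tilde f-f)/f|\le C(\tilde f-f)^2.$$
The linear term $\int_{\mathcal B}\varphi(\tilde f-f)/f$ is an average of order $n^2$ independent bounded variables, with mean $O(1/n)$. Both claims follow. ∎

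We write $O_*$ for a quantity bounded by $C/n$ plus a bounded number of terms $|\int_{\mathcal B}\varphi(f/\hat f-1)|$, with nonrandom $|\varphi|\le C$. Such a quantity has second moment $O(n^{-2})$. Define
$$t_i=\frac1{|J_2|}\sum_{j\in J_2}h_k(s_{ij}),\qquad u_i=\frac1{|J_2|}\sum_{j\in J_2}h_l(s_{ij}),\qquad \mu_i=\frac1{|J_1|}\sum_{j\in J_1}\int_{\mathcal B}g_{s_{ij}}f.$$
These nonrandom sums include $j=i$, with $s_{ii}=\alpha_i+\beta_i$. Write $V_i=V_i^{kl}$.

**Lemma 4.** *(a) If $\alpha_i\ge\alpha_{i'}$, then both $u_i-u_{i'}$ and $\mu_i-\mu_{i'}$ lie between $c(\alpha_i-\alpha_{i'})$ and $C(\alpha_i-\alpha_{i'})$.*

*(b) Given $\hat f$, the variables $D_1,\dots,D_n,V_1,\dots,V_n$ are independent, with variances $O(1/n)$. For a nonrandom vector $v_0$ not depending on $i$,*
$$\mathbb ED_i=\mu_i+O(1/n),\qquad\mathbb E(V_i\mid\hat f)=v_0+u_i\gamma/\gamma_k+O_*.$$

*Proof.* The claim for $u_i$ follows from Lemma 2(b). For $-b\le s<s'\le b$, the function $g_{s'}-g_s$ is nonnegative. It integrates to $(s'-s)/\gamma_k$ on each line parallel to $e_k$. If the other coordinates lie in $[-W,W]$, all this mass lies in $\mathcal B$. Since $m\le f\le1/m$ on $\mathcal B$, the claim for $\mu_i$ follows.

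The variables in (b) use disjoint sets of dyads, none of which enters $\hat f$. All summands are bounded, and a missing diagonal term changes an average by $O(1/n)$. This proves independence and the claims for $D_i$. It also shows that $T_i=(T_{ik},T_{il})$ has conditional mean $(t_i,u_i)+O_*$ and conditional variance $O(1/n)$.

Given $\hat f$ and $T_i$, the variance of $V_i$ is $O(1/n)$. Its mean is $\Phi_i(T_i)+O(1/n)$, where
$$\Phi_i(t,u)=\frac1{|J_3|}\sum_{j\in J_3}\int_{\mathcal B}(g_{s_{ij}}-1/2)\,\Psi^{kl}(x+te_k+ue_l)\,\frac f{\hat f}\,dx.$$
The first and second derivatives of $\Phi_i$ are bounded by $C$ everywhere. Expanding around the conditional mean of $T_i$ gives $\operatorname{Var}(V_i\mid\hat f)=O(1/n)$ and $\mathbb E(V_i\mid\hat f)=\Phi_i(t_i,u_i)+O_*$.

We have $|t_i|,|u_i|\le W$, so the shifted support of $\Psi^{kl}$ lies in $\mathcal B$. Let $\bar\beta$ be the mean of $\beta$ over $J_2$. By Lemma 2(a), $s_{ij}-\gamma_kt_i=\beta_j-\bar\beta$, which has absolute value at most $2b\le W$. Lemma 2(c) now gives
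$$\Phi_i(t_i,u_i)=\frac1{|J_3|}\sum_{j\in J_3}\Lambda_{\beta_j-\bar\beta}(\Psi^{kl})+u_i\gamma/\gamma_k+O_*.\tag{C.3}$$
The first term is $v_0$. ∎

*Proof of Theorem 3.* We start with the screening step. If $g_s$ were $\mathbb I(x^\top\gamma>0)$ and $\hat f$ were $f$, the mean of $\tilde\gamma$ would be $\gamma$. By (C.1), $g_s$ differs from this indicator on $\mathcal B$ only where $|x^\top\gamma|\le2b$.

Let $\omega$ be the volume of the unit ball in $\mathbb R^{d-1}$. This slab meets the ball of radius $W$ in volume at most $4b\omega W^{d-1}$. The denominator of $\tilde\gamma$ is $\omega W^{d+1}/(d+1)$. The resulting bias is therefore at most $4(d+1)b/W=c_0/8$.

By Lemma 3 and Chebyshev's inequality, $\|\tilde\gamma-\gamma\|\le c_0/4$ outside an event of probability $O(n^{-2})$. Then $k\in\mathcal K$, and every retained covariate has coefficient at least $c_0/2$ after the sign changes. There are finitely many pairs and sign patterns, so it suffices to bound the error for each fixed pattern with this property.

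Write
$$D_i=\mu_i+\dot D_i+O(1/n),\qquad V_i=v_0+u_i\gamma/\gamma_k+\dot V_i+O_*,$$
where the dotted variables are centered given $\hat f$. By Lemma 4(a),
$$\operatorname{cov}_n(\mu,u)\ge c\operatorname{var}_n(\alpha),\qquad\operatorname{var}_n(\mu)+\operatorname{var}_n(u)\le C\tau^2.$$
By Lemma 4(b),
$$\mathbb E\|\operatorname{cov}_n(\mu,\dot V)\|^2+\mathbb E\{\operatorname{cov}_n(\dot D,u)\}^2\le C\tau^2/n^2,\qquad\mathbb E\|\operatorname{cov}_n(\dot D,\dot V)\|^2\le C/n^3.$$
For the last bound, note that the squared coefficients of the bilinear form $\operatorname{cov}_n$ sum to at most $1/n$. By the Cauchy–Schwarz inequality, terms containing a remainder $O(1/n)$ or $O_*$ have expected norm at most $C(\tau+n^{-1/2})/n$.

Adding the transposed statistic, we obtain a nonrandom $\lambda\ge c\tau^2$ with
$$\mathbb E\|M^{kl}-\lambda\gamma\|\le C(\tau/n+n^{-3/2}).$$
We always have $\|\hat\gamma^{kl}-\gamma\|\le2$. If $\lambda>0$, we also have $\|\hat\gamma^{kl}-\gamma\|\le2\|M^{kl}-\lambda\gamma\|/\lambda$. Hence $\mathbb E\|\hat\gamma^{kl}-\gamma\|\le C\delta_n(\tau)$.

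Lemmas 2(a) and 3 give $\mathbb E\|M^{kk}-\gamma/\gamma_k\|\le C/n$. Thus $\mathbb E\|\hat\gamma^{kk}-\gamma\|\le C/n$, which is at most $C\delta_n(\tau)$ because $\tau\le b$.

Finally, suppose that one row of a symmetric matrix has all entries within $e$ of a number $x$. The maximum of that row is at most $x+e$. By symmetry, every row has an entry at least $x-e$. So the smallest row maximum is within $e$ of $x$. Apply this to each coordinate in (3.2), using row $k$. The exceptional screening event contributes $O(n^{-2})$ because $\hat\gamma$ is bounded. ∎

### C.2 Proof of Proposition 1

In Section B, we have $\gamma_3^1=-\gamma_3^2$ and $|\gamma_3^1|\ge\rho^2/2$. A rule for the sign is therefore a test between the two hypotheses, and the first claim follows. The second follows from Theorem 3 and Markov's inequality. ∎

### C.3 Proof of Proposition 2

Apply Hoeffding's inequality to $T_i$ given $\hat f$, and to $V_i$ given $(\hat f,T_i)$. All $O_*$ terms are simultaneously bounded by $C(n^{-1}+\int_{\mathcal B}|f/\hat f-1|)=O_p(n^{-1/2})$. A union bound and (C.3) give
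$$e:=\max_i\big\{|T_{ik}-t_i|+|T_{il}-u_i|+\|V_i-v_0-u_i\gamma/\gamma_k\|\big\}=O_p\big(\sqrt{\log n/n}\big).$$
Let $a=\alpha_i-\alpha_{i'}$. The arguments of $\Gamma$ in $\hat\alpha_{ii'}^{kl}$ are within $2e$ of
$$x=a/\gamma_k,\qquad y=u_i-u_{i'},\qquad z=|y|/\gamma_k.$$
Here $x$ and $y$ have the sign of $a$, and $z\ge|y|$. Hence $\Gamma(x,y,z)=a$. Moreover, $|x|$, $|y|$ and $z$ all lie in $[c|a|,C|a|]$.

If $e\le c|a|/4$, then $\Gamma$ has a bounded Lipschitz constant on the relevant neighborhood, and the error is $O(e)$. Otherwise $|a|=O(e)$. The bound $|\Gamma(x,y,z)|\le\max(|x|,|y|)$, valid for all arguments, then gives error $O(e)$ as well.

The diagonal estimate has error $O(\max_i|T_{ik}-t_i|+\|\hat\gamma^{kk}-\gamma\|)$. The screening and min–max arguments of Section C.1 finish the proof. ∎

## D Proof of Theorem 4

Put $p=d-1$ and $y_r=\gamma_r^0x_r$. For a dyad with reference effect $s$, write $u=s+y_1+\dots+y_d$. Its reference link probability is $F_0(u)$.

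### D.1 The lower bound

We use parametric submodels, as in the information bounds of Chamberlain (1986). We construct one submodel for each candidate, in such a way that their scores nearly cancel.

Let $\omega$ be a $C^\infty$ probability density with compact support in $(-b/2,b/2)$, and put $\chi=(-1)^p\omega^{(p)}/p!$. For a monic polynomial $\Pi$ of degree $p$, integration by parts gives $\int\chi(u)\Pi(u-t)\,du=1$ for all $t$. Treating $u$ and $y$ as free variables, define
$$H(u,y)=\chi(u)\,\Pi(u-y_1-\dots-y_d)\,(y_1-y_2).$$
This is a polynomial of degree $d$ in $y$. The only possible monomial involving all variables is $y_1\cdots y_d$. Its coefficient is zero, because $H$ is antisymmetric in $y_1$ and $y_2$.

Assign each monomial to one index that it omits. This gives
$$H(u,y)=\sum_{k=1}^dH_k(u,y_{-k}).$$
We have $\int H\,du=y_1-y_2$, and different $H_k$ contain different monomials. Hence $\int H_k\,du=\ell_k^\top x$, where the $k$th entry of $\ell_k$ is zero and
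$$\ell:=\sum_k\ell_k=(\gamma_1^0,-\gamma_2^0,0,\dots,0)^\top.$$

For fixed $\lambda\in\mathbb R$ and $k\in[d]$, consider the link probability
$$\begin{cases}F_0(u)+\lambda H_k(u,y_{-k})/n,&\|x_{-k}\|\le n^{1/(2d)},\\ F_0(u+\lambda\ell_k^\top x/n),&\text{otherwise.}\end{cases}$$
In the first case, the $u$-derivative of the perturbation is $O(n^{-1/2})$ and is supported where $F_0'$ is bounded below. For large $n$, both expressions are therefore distribution functions in $u$, with mean $-\lambda\ell_k^\top x/n$.

Centering the noise gives model (2.1) with special index $k$ and coefficient vector $\gamma^0+\lambda\ell_k/n$. After normalization, this is a local alternative with
$$n(\gamma_n-\gamma^0)\to\lambda\ell_k^\perp,$$
where $\perp$ denotes projection orthogonal to $\gamma^0$.

By the moment assumption, with probability tending to one no dyad has $\|X_{ij}\|>n^{1/(2d)}$. On this event the likelihood ratio is $\prod_{i\ne j}(1+\lambda z_{ijk}/n)$, where
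$$z_{ijk}=\frac{A_{ij}-F_0(u_{ij})}{F_0(u_{ij})\{1-F_0(u_{ij})\}}\,H_k(u_{ij},y_{ij,-k}),$$
and $z_{ijk}=0$ outside the support of $\chi$.

Under the reference sequence, these variables are independent across dyads and centered, with bounded moments of all orders. Their covariances are continuous functions of $s_{ij}^0$. Thus the sums $S_{nk}=n^{-1}\sum_{i\ne j}z_{ijk}$ converge jointly to a centered normal vector $(S_1,\dots,S_d)$. The log likelihood ratio is $\lambda S_{nk}-\lambda^2\mathbb ES_k^2/2+o_p(1)$.

Suppose that $v(\check\gamma)<\infty$. Along a subsequence, $n(\check\gamma-\gamma^0)$ and these sums converge jointly to $(T,S_1,\dots,S_d)$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law under the alternative is obtained by weighting with the limiting likelihood ratio. Asymptotic unbiasedness therefore gives
$$\mathbb E\big\{T\exp(\lambda S_k-\lambda^2\mathbb ES_k^2/2)\big\}=\lambda\ell_k^\perp.$$
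Since $T$ is square integrable, we may differentiate at zero to get $\mathbb E(TS_k)=\ell_k^\perp$. Summing over $k$ and applying the Cauchy–Schwarz inequality yields
$$\|\ell^\perp\|^2\le v(\check\gamma)\,\mathbb E\Big(\sum_kS_k\Big)^2.$$

At an observed dyad, $\sum_kH_k=\chi(u_{ij})\Pi(s_{ij}^0)(y_{ij1}-y_{ij2})$. Hence $\mathbb E(\sum_kS_k)^2\le C\int\Pi^2\,d\nu$, with $C$ independent of $\Pi$ and $\nu$. Since $\ell$ is not parallel to $\gamma^0$, we have $\ell^\perp\ne0$. Minimizing over $\Pi$ proves (i). ∎

### D.2 Sharpness

For $\mathbf t\in\mathbb R^d$, let $\Delta(\mathbf t)=\prod_{a<a'}(t_{a'}-t_a)$. Let $Z(\mathbf t)$ be the diagonal of $U\operatorname{diag}(\mathbf t)U^*$, where $U$ is a Haar distributed unitary matrix. Its entries are convex combinations of the $t_a$.

The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that, when $\zeta\in\mathbb R^d$ has distinct entries,
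$$\Delta(\mathbf t)\,\mathbb Ee^{\mathrm i\zeta^\top Z(\mathbf t)}=\Big(\prod_{r=1}^{d-1}r!\Big)\frac{\det(e^{\mathrm i\zeta_rt_a})_{r,a}}{\Delta(\mathrm i\zeta)}.\tag{D.1}$$

**Lemma 5.** *Let $\mathbf s^{a,u}$ be $\mathbf s\in\mathbb R^d$ with its $a$th entry replaced by $u$. For every $k$, the following signed measures are equal:*
$$\sum_{a=1}^d\Delta(\mathbf s^{a,u})\operatorname{Law}\{Z(\mathbf s^{a,u})+s_ae_k\}=\Delta(\mathbf s)\operatorname{Law}\{Z(\mathbf s)+ue_k\}.$$

*Proof.* Let $E(\mathbf t)$ be the determinant in (D.1). Cramer's rule gives
$$\sum_aE(\mathbf s^{a,u})e^{\mathrm i\zeta_ks_a}=E(\mathbf s)e^{\mathrm i\zeta_ku}.$$
By (D.1), the two measures have the same Fourier transform on a dense set, and hence everywhere. ∎

*Proof of Theorem 4(ii).* Let $\varphi(y)\in\mathbb R^p$ be minus the gradient of a $C^\infty$ probability density supported in $[-b,b]^p$, evaluated at $(y_1,\dots,y_p)$. Let $q$ be a smooth function equal to one on $[-2b,2b]$ and zero outside $[-3b,3b]$.

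Put $\Xi_n=\int\Delta^2\,d\nu_n^{\otimes d}$, and let $\Xi$ be its limit. Let $\Xi'=\int\Delta(\mathbf s')^2\,\nu^{\otimes p}(d\mathbf s')$, which is positive. Since $\prod_a(s-s_a')$ is monic of degree $p$, we have
$$\Xi\ge\kappa(\nu)\,\Xi'>0.\tag{D.2}$$
Define
$$w(s,x)=\frac{d\prod_r\gamma_r^0}{\Xi_n}\,q(u)\int\Delta(s,\mathbf s')\Delta(u,\mathbf s')\,\mathbb E\varphi\{y-Z(u,\mathbf s')\}\,\nu_n^{\otimes p}(d\mathbf s').$$
For large $n$, this function and its first two derivatives in $x$ are uniformly bounded. It vanishes unless $\max_r|y_r|\le4db$, so it is supported in $\mathcal B$. Let
$$\hat\theta=\frac1{n(n-1)}\sum_{i\ne j}\frac{w(s_{ij}^0,X_{ij})}{f(X_{ij})}\{A_{ij}-F_0(u_{ij})\}.$$

*The weights.* Fix any $k$, and write $y=v+(u-s)e_k$, where $\sum_rv_r=0$. Hold $(u,v)$ fixed and integrate $w$ over $s$. The law of $Z(\mathbf t)$ is invariant under permutations of $\mathbf t$. Symmetrizing over the $d$ integration variables and applying Lemma 5 gives
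$$\int w\,\nu_n(ds)=\Big(\prod_r\gamma_r^0\Big)q(u)\phi(v),\tag{D.3}$$
where
$$\phi(v)=\frac1{\Xi_n}\int\Delta(\mathbf s)^2\,\mathbb E\varphi\{v-Z(\mathbf s)\}\,\nu_n^{\otimes d}(d\mathbf s).$$
The function $\phi$ is an average of translates of $\varphi$. With $dv=dv_1\cdots dv_p$, it follows that
$$\int\phi(v)\,\epsilon^\top v\,dv=(\epsilon_r-\epsilon_d)_{r\le p}\qquad\text{for all }\epsilon\in\mathbb R^d.\tag{D.4}$$

*The mean.* Take a local alternative with special index $k$. Rescale it so that its coefficients are $\gamma_r^0(1+\epsilon_r)$, with $\epsilon_k=0$ and $\epsilon=O(1/n)$. Write $F_n^*$ for the rescaled noise law, conditional on $y_{-k}$.

Suppose first that the rescaled degree effects equal $s_{ij}^0$. The link probability is then $F_n^*(u+\epsilon^\top v\mid v_{-k})$. We have $dx=du\,dv/\prod_r\gamma_r^0$. On the support of $\phi$, both noises have mean zero and absolute value at most $b+o(1)$. Equations (D.3) and (D.4) thus give, for large $n$,
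$$\mathbb E\hat\theta=\int\phi(v)\int q(u)\{F_n^*(u+\epsilon^\top v\mid v_{-k})-F_0(u)\}\,du\,dv=(\epsilon_r-\epsilon_d)_{r\le p}.$$

Now change a degree effect by $t=O(1/n)$. By (2.2), this changes $\int wg\,dx$ by
$$-(t/\gamma_k^0)\int g\,\partial_kw\,dx+O(n^{-2}).$$
The link probability $g$ converges to $F_0(u)$ in $L^1(\mathcal B)$, uniformly in $s$. Also,
$$\int F_0(u)\,\partial_kw\,dx=-\gamma_k^0\int F_0'(u)\,w\,dx=0,$$
because $w$ integrates to zero on each hyperplane of constant $u$. Hence, under every local alternative,
$$\mathbb E\hat\theta=(\epsilon_r-\epsilon_d)_{r\le p}+o(1/n).$$

*The limit law.* The summands of $\hat\theta$ are independent and bounded, and their means tend uniformly to zero. The weights converge uniformly to the weights $w_\infty$ defined by $\nu$. Therefore $n(\hat\theta-\mathbb E\hat\theta)$ converges to a centered normal law with covariance
$$\Sigma=\iint w_\infty w_\infty^\top\,\frac{F_0(u)\{1-F_0(u)\}}{f(x)}\,dx\,\nu(ds).$$
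This limit is the same for all local alternatives.

On the support of $q$, we have $\Delta(u,\mathbf s')^2\le C\Delta(\mathbf s')^2$. The Cauchy–Schwarz inequality and (D.2) give
$$\int\|w_\infty(s,x)\|^2\,\nu(ds)\le C\,\Xi'/\Xi\le C/\kappa(\nu).$$
Thus $\operatorname{tr}\Sigma\le C/\kappa(\nu)$.

Let $\check\gamma$ be the unit vector in the direction of
$$\big(\gamma_1^0(1+\hat\theta_1),\dots,\gamma_p^0(1+\hat\theta_p),\gamma_d^0\big).$$
The true $\gamma_n$ is given by the same formula with $(\epsilon_r-\epsilon_d)/(1+\epsilon_d)$ in place of $\hat\theta_r$. The delta method proves (ii). ∎
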